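# The Stackelberg Game of Flocking in Large Populations: An Explicit Schedule and an Exact Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time flock formation game of Wang, Moharrami and Liu, who solved it for two agents and left open an algorithm for $n$ agents. Agents commit to arrival days in order of strength. Earlier arrivals claim better territories, and agents arriving within a day of each other share a predation risk $r$. For $r=0$ we solve the game for every $n$: a recursion attaches a day to each territory, and the agents choose among these in turn. For $r>0$ we treat large populations under three conditions: competition spans at most $T$ days, the gaps between consecutive territories agree within a factor $\kappa$, and $r/n$ is at most a small constant times the range of territory qualities. Every pure subgame perfect equilibrium (SPE) then matches a risk-adjusted schedule up to a bounded number of agents per day. The arrival times of an exact SPE can be computed in $O(n^2\log^2 n)$ operations. All constants depend only on $T$ and $\kappa$.

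## I. Introduction

A migratory bird gains a better territory by arriving before its rivals, but it is safer when it travels with them. A model of this conflict should predict how many individuals arrive on each day, and which ones.

Kokko [1] modeled the competitive side as a sequential game in which each bird arrives early enough to deter weaker ones, producing a cascade of early arrivals. Wang, DuBay and Liu [2] added a benefit for arriving at exactly the same instant. Wang, Moharrami and Liu [3] extended this benefit to arrivals within a window, which gives the *flock formation* (FF) game. They solved it for two agents and proposed an algorithm for the $n$-agent discrete-time game as future work. A later model with route selection [4] also has two agents.

The FF game is a sequential all-pay contest with many prizes and an externality. Sequential contests have been solved with a single prize [5], [6], and large contests with many prizes have been approximated when moves are simultaneous [7]. These results do not cover a long sequence of movers competing for many prizes. A single observed move can change all later behavior, so small agents need not be negligible [8], and computing an SPE is PSPACE-complete in related scheduling games [9]. Flocking adds a further difficulty: an agent who deviates may be left alone to bear the whole risk.

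In this paper we first solve the $n$-agent game exactly when each day carries a fixed risk (Theorem 1). We then turn to the FF game itself, with a large population, a bounded season, comparable territory gaps and the bound on $r$ stated above. We show that every SPE follows one explicit schedule, with an error that does not grow with $n$ (Theorem 2). This yields an exact near-quadratic algorithm in that regime (Theorem 3). The regime includes risks large enough to move a positive fraction of the population, and the strengths need not be evenly spaced.

Section II presents the model. Sections III and IV treat the fixed-risk game and the FF game, respectively. Section V compares the results with the two-agent case, and Section VI concludes. Full proofs are in the Appendix.

## II. Game Model and Preliminaries

There are $n\ge2$ agents with strengths $\beta_1>\dots>\beta_n>0$, and $n$ territories with qualities $E_1>\dots>E_n>0$. Write $\theta_i=1/\beta_i$. Agent $i$ picks an integer $k_i$, called its *day*, and arrives at time $t_o-k_i$, where $t_o$ is the optimal arrival time. A larger day is thus an earlier arrival.

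### A. Assumptions

We keep the assumptions of [3].

(1) Residency: territories are claimed in order of arrival, best first.

(2) Tie-breaking: on a given day, stronger agents claim first.

(3) Sequential decisions: agents announce binding choices in the order $1,\dots,n$.

### B. The utility function

If agent $i$ is the $j$-th to claim a territory, its *rank* is $j$ and its utility is
$$u_i=E_j-\theta_ik_i^2-\frac{r}{|\{l:|k_l-k_i|\le1\}|},\tag{1}$$
where $r\ge0$. The denominator is the size of its *flock*. All SPEs in this paper are pure. They exist by backward induction, since very distant days are dominated by day $0$.

Fix an integer $T\ge1$ with
$$\beta_1(E_1-E_n)\le T^2.\tag{2}$$
Days $0,\dots,T$ form the *season*, and negative days are *late*. All integer days remain available.

A *history* $h$ lists the days of the first $|h|$ agents. Its *mover* is agent $|h|+1$, and $hk$ denotes $h$ followed by day $k$. A history counts as an extension of itself, and a *completion* is an extension of length $n$. Let $m_k(h)$ count the agents of $h$ on day $k$, and let $a_k(h)$ count those on days $\ge k$.

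For a strategy profile $\sigma$, let $y^\sigma_k(h)$ be the value of $a_k$ in the completion that $\sigma$ produces from $h$. We write $y^\sigma(h)=(y_0^\sigma(h),\dots,y^\sigma_{T+1}(h))$ and use the maximum norm. A mover who picks $k$ obtains rank $y^\sigma_{k+1}(hk)+m_k(h)+1$.

### C. Key results for two agents

For $n=2$, Theorem 2 of [3] lists five types of SPE. When $r=0$, the leader picks day $\lceil\sqrt{\beta_2(E_1-E_2)}\rceil-1$ and the follower picks day $0$. When $r>0$, the follower may also trail an early leader by one day, or arrive first. It is remarked in [3], without proof, that nobody arrives late for general $n$. We do not rely on this remark.

## III. The Fixed-Risk Game

Let $s=(s_0,\dots,s_T)$ satisfy $0\le s_k<\theta_1$, and put $s_k=s_0$ outside the season. A *seat* $(j,k)$ is territory $j$ obtained on day $k$. The *fixed-risk game* $\Gamma(s)$ has the same moves as the FF game, with payoffs
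$$f_i(j,k)=E_j-c_i(k),\qquad c_i(k)=\theta_ik^2+s_k.$$
Each $c_i$ is strictly increasing on the season, and $\Gamma(0)$ is the FF game with $r=0$.

Set $d_n=0$. For $j=n-1,\dots,1$, let $d_j$ be the largest $k\in\{0,\dots,T\}$ such that
$$\bigl|\{l>j:\ f_i(l,d_l)<f_i(j,k)\}\bigr|>n-i\quad\text{for some agent } i.\tag{3}$$
By induction $k=d_{j+1}$ satisfies (3), so $d_1\ge\dots\ge d_n$.

The *schedule for $s$* is the following assignment. Agents $1,\dots,n$ in turn take their favorite remaining seat among $(1,d_1),\dots,(n,d_n)$, breaking ties toward the smaller day.

**Theorem 1.** *The game $\Gamma(s)$ has an SPE $\sigma^*$ whose outcome is the schedule for $s$. If no agent is indifferent between two seats in season, this SPE is unique. The schedule can be computed in $O(n^3\log(T+1))$ arithmetic operations. At any history, the move of $\sigma^*$ can be computed in $O(T^3n\log^2n)$ operations.*

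*Proof Sketch.* When agent $i$ moves, $n-i+1$ seats remain. If at most $n-i$ of them are worse than some target, one of them meets it. The agent can secure such a seat, because any position from which a weaker agent would profitably overtake it is available to it now. Condition (3) identifies the days at which this guarantee fails. See Appendix B. ∎

As in Kokko's cascade [1], the days are determined from the worst territory upward. The agents, however, need not arrive in order of strength.

**Example III.1.** Let $r=0$, $E=(5.5,4.5,1)$ and $\theta=(0.98,0.99,1)$. Then $d=(2,1,0)$. Agent 1 takes the second territory and Agent 2 takes the first. The arrival times are $(t_o-1,\,t_o-2,\,t_o)$.

## IV. The Flock Formation Game with Many Agents

From now on the gaps between territories agree within a factor $\kappa$. After rescaling utilities,
$$1\le E_j-E_{j+1}\le\kappa\qquad(1\le j<n).\tag{4}$$
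Constants in $O(\cdot)$ now depend only on $T$ and $\kappa$.

Our main tool says that errors in play do not accumulate over the $n$ moves of $\Gamma(s)$. A move is *$\varepsilon$-optimal against $\sigma$* if, with later agents following $\sigma$, no other day raises the mover's payoff in $\Gamma(s)$ by more than $\varepsilon$. The *depth* of an extension of $h$ is the number of its moves after $h$ that depart from $\sigma$.

Put $\alpha=1/(2\kappa T)$ and $\varepsilon_q=(1+\alpha)^q\varepsilon$. The mover $i$ at an extension of depth $q$ is *regular* if $i\le n-\varepsilon_q$. We call $\sigma$ *$\varepsilon$-rational from $h$* if every regular mover, at every depth $q$, picks a day in season that is $\varepsilon_q$-optimal against $\sigma$.

**Proposition 1.** *Assume (2) and (4), and let $\varepsilon\ge1$. Let $h$ and $\tilde h$ be equal or differ only in their last entry. If $\sigma$ is $\varepsilon$-rational from $h$ and $\tilde\sigma$ is $\varepsilon$-rational from $\tilde h$, then $\|y^\sigma(h)-y^{\tilde\sigma}(\tilde h)\|=O(\varepsilon)$.*

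We next let the schedule determine the risks. Put $M=n/(8\kappa T^2)$ and $S=[0,r/M]^{T+1}$. By (2) and (4), $\theta_1\ge4\kappa M$. In the range of Theorem 2 we will have $r/M\le\kappa M$. Hence, for $s\in S$,
$$c_i(1)-c_i(0)\ge3\kappa M,\qquad d_j=0\ \text{ whenever } n-j\le3M.\tag{5}$$
The second statement follows from the first and (3), by downward induction on $j$.

Let $W_k(s)$ be the number of agents within one day of $k$ in the schedule for $s$. Define $\Psi:S\to S$ by
$$\Psi_k(s)=\frac{r}{\max\{M,W_k(s)\}}.$$

**Theorem 2.** *For all $T$ and $\kappa$ there are $\lambda_0>0$ and $C$ with the following property. Assume (2), (4), $n\ge1/\lambda_0$ and $r\le\lambda_0\,n(E_1-E_n)$. Let $s\in S$ and $\rho=1+\|\Psi(s)-s\|$. Then in every SPE of the FF game:*

*(1) All agents arrive in season.*

*(2) For all $i$ and $k$, the number of agents among $1,\dots,i$ who pick day $k$ is within $C\rho$ of that number in the schedule for $s$.*

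*(3) Each agent's utility is within $C\rho$ of its payoff in that schedule.*

*Moreover, applying $\Psi$ to the zero vector $\lceil\log_2n\rceil$ times gives an $s$ with $\rho\le2$.*

*Proof Sketch.* Suppose one move changes the final counts by at most $M$. A mover whose flock would be small then prefers to arrive one day later, so isolation matters only on day $0$. A separate induction shows that agents coordinate on that day. Together with Proposition 1, this gives a coarse bound in all subgames. Near the schedule, the relevant flocks have size at least $M$, so their risks barely respond to deviations. A second use of Proposition 1 reduces the error to $O(\rho)$. See Appendix E. ∎

In particular, any two SPEs agree up to $O(1)$ agents per day. The choice $s=0$ has $\rho=O(1+r/(E_1-E_n))$. Thus a risk comparable to the whole range of territory qualities changes each day's count by only a bounded amount.

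**Theorem 3.** *Under the assumptions of Theorem 2, the arrival times in an exact SPE of the FF game can be computed in $O(n^2\log^2n)$ arithmetic operations.*

*Proof Sketch.* Equilibrium moves are nearly optimal against $\sigma^*$. Histories made of such moves have only $O(n)$ distinct count vectors, and backward induction can be confined to them. See Appendix F. ∎

For comparison, backward induction over all count vectors visits on the order of $n^{T+1}$ states for the season alone.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose also that $\beta_n(E_1-E_n)\ge2$. For large $n$, every SPE has at least $M^2/4$ pairs of agents in which the weaker arrives strictly earlier.*

*Proof.* Take $s$ with $\rho\le2$. For $j\le M$ we have $E_j-E_n>\theta_n+\kappa M$, so (3) with $i=n$ gives $d_j\ge1$. Compare the last $\lfloor M\rfloor$ seats on positive days with the first $\lfloor M\rfloor$ seats on day $0$, which exist by (5). Their qualities differ by at most $2\kappa M$, and their costs by at least $3\kappa M$. The schedule therefore fills the whole second group before any seat of the first. Theorem 2(2) now gives $(M-O(1))^2$ such pairs. ∎

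**Example IV.1.** Let $E_j=n+1-j$ and $r=\lambda n^2$ with $\lambda$ small, and let all $\theta_i$ lie in $[n/6,\,n/6+n^{-2}]$. We may take $T=3$ and $\kappa=1$. By (3), $d_j\ge k$ whenever $f_n(j,k)>f_n(n,0)$. Conversely, induction gives $f_n(j,d_j)\ge f_n(n,0)-9/n$. So the schedule has $\max\{0,\,n-nk^2/6+s_0-s_k\}+O(1)$ agents on days $\ge k$.

Let $x_k$ be the fraction of agents on days $\ge k$ in an SPE. Theorem 2 with $\rho\le2$ gives, up to $O(1/n)$,
$$x_1=\frac56+\lambda\Bigl(\frac1{1-x_2}-1\Bigr),\qquad x_2=\frac13+\lambda\Bigl(\frac1{1-x_2}-\frac1{x_1}\Bigr),\qquad x_3=0.$$
Hence $x_1=\frac56+\frac{\lambda}{2}$ and $x_2=\frac13+\frac{3\lambda}{10}$, up to $O(\lambda^2+1/n)$. Here flocking draws a positive fraction of the population to earlier days.

## V. Discussion

Table I compares our results with the two-agent game.

**Table I.** SPEs of the discrete-time game.

| | [3] | Theorem 1 | Theorems 2 and 3 |
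|---|---|---|---|
| Agents | 2 | any $n$ | $n\ge1/\lambda_0$ |
| Risk | any $r$ | fixed by day, including $r=0$ | $r\le\lambda_0n(E_1-E_n)$ |
| Territory gaps | arbitrary | arbitrary | within a factor $\kappa$ |
| Outcome | five types | the schedule, unique without ties | a schedule, up to $O(1)$ agents per day |
| Weaker agent first | possible | possible | order $n^2$ pairs if $\beta_n(E_1-E_n)\ge2$ |

With two agents, the weaker can arrive first only because of the risk term. With more agents there is a second cause. The first territory claimed on one day is almost as good as the last one claimed on the day before, and it is cheaper. Strong agents take these seats and leave the rear of the earlier group to weaker ones.

The results also identify the scale on which flocking matters. It changes the daily counts by $O(1+r/(E_1-E_n))$ agents, and Example IV.1 shows that this order is attained.

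## VI. Conclusion

We solved the fixed-risk game for every population size. For large populations with a bounded season, comparable territory gaps and $r\le\lambda_0n(E_1-E_n)$, we determined the daily counts of every SPE up to a bounded error and gave an exact algorithm. The constants in our proof deteriorate at least exponentially with $T$, and we do not know whether this is necessary. Larger risks and continuous time are not covered.

## Appendix

### A. Counting free seats

For $1\le L\le T$, the *level-$L$ value* of a seat is $v_i^L(j,k)=f_i(j,k)+c_i(L)$. It equals $E_j$ when $k=L$. For days $k$ in season,
$$v_i^L(j,k)\text{ is strictly decreasing in } i \text{ if } k>L,\text{ and strictly increasing in } i \text{ if } k<L.\tag{6}$$

Fix $L$ and a history $h$ with $|h|<n$. Let $z_0(h)$ be $n$ minus the number of late agents in $h$. Fix integer *caps* $b_0=z_0(h)$ and $b_1,\dots,b_{L-1}\le n$. For an extension $h'$ of $h$ and an integer $y\ge0$, define
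$$Y_L=y,\qquad Y_k=\max\{Y_{k+1}+m_k(h'),\,b_k\}\quad(0\le k<L),$$
$$F(h',y)=\{(j,k):\ 0\le k<L,\ \ Y_{k+1}+m_k(h')<j\le b_k\}.$$
These are the seats left free when $y$ agents occupy days $\ge L$ and any overflow pushes later arrivals back, as in a parking process [10]. The set shrinks as $y$ or any $m_k$ grows. We say that $(y,V)$ is *supported for $i$* if at most $n-i$ seats of $F(h,y)$ have $v_i^L<V$.

**Lemma 1.** *(i) Let $i$ be the mover at an extension $h'$ with $a_L(h')\ge y$, and let $(y,V)$ be supported for $i$. Compute $Y$ from $h'$ and $Y_L=a_L(h')$. Then $v_i^L(Y_{k+1}+m_k(h')+1,k)\ge V$ for some $0\le k<L$.*

*(ii) Let $x$ be a completion of $h$, and let $y=a_L(x)$. Suppose the $Y_k$ computed from $h$ and $y$ equal $a_k(x)$ for $1\le k\le L$. If agents $|h|+1,\dots,i$ are in season in $x$ and get level-$L$ value at least $V$, then $(y,V)$ is supported for $i$.*

*Proof.* (i) The set $F(h',a_L(h'))$ lies in $F(h,y)$. Its size telescopes to
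$$Y_0-a_0(h')\ge z_0(h)-a_0(h')\ge n-i+1.$$
So one of its seats has value at least $V$, and so does its first seat on the same day.

(ii) The set $F(h,y)$ consists of the seats on days $0,\dots,L-1$ held in $x$ by agents after $h$, together with one extra seat on day $0$ for each such agent who is late. These late agents come after $i$. By (6), a held seat with $v_i^L<V$ also belongs to an agent after $i$. There are $n-i$ agents after $i$. ∎

### B. Proof of Theorem 1

For $L=1,\dots,T$ in turn, use the caps $b_k=z_k(h)$, $k<L$. Let $z_L(h)$ be the least $y\ge0$ such that $(y,E_{y+1})$ is supported for all $i>|h|$. This condition persists as $y$ grows. It holds at $y=z_0(h)-1$, where any free seat has territory $y+1$ and a day below $L$. So $z_L(h)<z_0(h)$.

At the empty history, $z_L(\emptyset)$ equals $p=|\{j:d_j\ge L\}|$. Indeed, by induction on $L$,
$$F(\emptyset,y)=\{(l,\min\{d_l,L-1\}):l>y\}.$$
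The condition holds at $y=p$ because (3) fails for $(j,k)=(p+1,L)$. If $p\ge1$, it fails at $y=p-1$ because (3) holds for $(p,L)$.

Assume for now that there are no ties between seats in season. By backward induction, no mover leaves the season. Indeed, day $0$ secures rank at most $z_0(h)$. A day above $T$ adds a cost exceeding $E_1-E_n$. A late day adds a cost and, with no later agent late, gives rank at least $z_0(h)$. Different days in season give different payoffs, so the SPE $\sigma^*$ is unique. Write $y^*=y^{\sigma^*}$.

We prove by induction on $L$ that, for every $h$,
$$\text{each mover } i \text{ at an extension of } h \text{ gets more than } f_i(z_L(h)+1,L),\tag{7}$$
$$y^*_L(h)=\max\{y^*_{L+1}(h)+m_L(h),\ z_L(h)\}.\tag{8}$$
Note that by (7), a mover whose equilibrium day is $L$ has rank at most $z_L(h)$.

*Claim.* Let $(y,V)$ be supported for all $i>|h|$, with $V\le E_y$ (where $E_0=\infty$). Then each mover at an extension $h'$ of $h$ gets level-$L$ value at least $V$.

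We use backward induction on $h'$, with mover $i$. Call a day $K\in[L,T]$ *open* if $v_i^L(a_K(h')+1,K)\ge V$. By (6) and the backward induction hypothesis, later movers avoid all days $\ge L$ that are not open, whatever $i$ does. If some day is open, $i$ can pick the largest one and is not overtaken.

Otherwise $E_{a_L(h')+1}<V\le E_y$, so $a_L(h')\ge y$. Let $i$ pick the day $k$ of Lemma 1(i). Then $y_L^*(h'k)=Y_L$. The rank bounds from (7) at levels $L-1,\dots,k+1$ give $y^*_{k+1}(h'k)\le Y_{k+1}$. So $i$ gets value at least $V$, which proves the claim.

Since there are no ties, $(z_L(h),V)$ is supported for some $V$ slightly above $E_{z_L(h)+1}$. The claim gives (7), and hence "$\le$" in (8).

For "$\ge$", it suffices to rule out $y:=y^*_L(h)<z_L(h)$. Let $V$ be the least level-$L$ value obtained by an agent after $h$ on the equilibrium path, say by $i$ at $h'$. By (8) at lower levels and Lemma 1(ii), $(y,V)$ is supported for all agents after $h$. The pair $(y,E_{y+1})$ is not, so $V<E_{y+1}$, and the claim applies.

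Let $K\in[L,T]$ be largest with $v_i^L(a_K(h')+1,K)>V$. Such a day exists because $a_L(h')\le y$. By (6), a later mover on a day above $K$ would get value below $V$, which the claim excludes. So $i$ gets more than $V$ by picking $K$, a contradiction. This proves (8).

At the empty history, (8) gives $y_k^*(\emptyset)=z_k(\emptyset)$, so the occupied seats are the $(j,d_j)$. Suppose a mover on the path picks any day $k$ on which one of these seats remains. By (7), at most $z_{k+1}(\emptyset)$ agents end on days above $k$. The mover therefore does at least as well as the best remaining seat on day $k$. Its equilibrium seat must then be its favorite remaining one, and the outcome is the schedule.

If there are ties, multiply all $\theta_i$ by a factor slightly above $1$. This keeps strict preferences between seats in season and resolves ties toward the smaller day. The numbers $z_L(h)$ and the schedule are unchanged. The SPE $\sigma^*$ of the perturbed game is an SPE of $\Gamma(s)$. It satisfies (8), and it satisfies (7) with weak inequality.

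Finally, binary search over $k$ in (3) gives the first running time. Binary search over $y$, with a binary search within each day to count seats, computes all $z_L(h)$ in $O(T^2n\log^2n)$ operations. Then (8) gives $y^*(h)$, starting from $y^*_{T+1}(h)=a_{T+1}(h)$. A move of $\sigma^*$ needs $T+1$ such evaluations. ∎

### C. Proof of Proposition 1

From here on, put $E_j=E_n-(j-n)$ for $j>n$. Let $\sigma$ be $\varepsilon$-rational from $h$. The case $|h|=n$ is trivial, so assume $|h|<n$. At most $3\varepsilon_q$ movers are irregular along the play of $\sigma$ from an extension of depth at most $q+1$.

**Lemma 2.** *Let $i$ be a regular mover at an extension $h'$ of depth at most $q$, and let $v$ be its level-$L$ value. Suppose that, whichever day $i$ picks, all regular later movers get level-$L$ value at least $v-\eta$, where $\eta\ge0$. Then, whichever day $i$ picks, at most $T\eta+O(\varepsilon_q)$ later movers pick days $\ge L$.*

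*Proof.* Let $Z_K$ be the largest number of later movers on days $\ge K$, over all choices of $i$. Then $Z_{T+1}\le3\varepsilon_q$.

For $L\le K\le T$, picking $K$ gives $i$ a rank at most $j_0=a_K(h')+Z_{K+1}+1$. So $v_i^L(j_0,K)\le v+\varepsilon_q$. If a regular later mover obtains $(j,K)$, then $v_i^L(j,K)\ge v-\eta$ by (6). By (4), $j\le j_0+\eta+\varepsilon_q$. Adding the irregular movers gives $Z_K\le Z_{K+1}+\eta+5\varepsilon_q$. Summing over $K$ proves the lemma. ∎

Let $x$ be a completion of $h$ in which the agents $i$ with $|h|<i\le n-\varepsilon$ are in season. For $L\ge1$, put $b_L=a_L(x)$. Let $V_L$ be the minimum of $E_{b_L+1}$ and the level-$L$ values of these agents in $x$. Call $x$ *envy-free at $L$* if $V_L\ge E_{b_L+1}-O(\varepsilon)$. The constants below grow with $L$, which is harmless since $L\le T$.

**Lemma 3.** *If $x$ is envy-free at $1,\dots,L-1$, then each regular mover at depth $q$ gets level-$L$ value at least $V_L-O(\varepsilon_q)$ under $\sigma$. If $x$ is also envy-free at $L$, then at each extension $h'$ of depth at most $q$,*
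$$y_L^\sigma(h')\le\max\{y^\sigma_{L+1}(h')+m_L(h'),\,b_L\}+O(\varepsilon_q).\tag{9}$$

*Proof.* We use induction on $L$. The first statement implies the second, since a regular mover on day $L$ then has rank at most $b_L+O(\varepsilon_q)$ and only $O(\varepsilon_q)$ movers are irregular.

Let $\mu_q\ge0$ be the largest amount by which a regular mover at depth at most $q$ falls short of $V_L$. This sequence is nondecreasing and bounded. Suppose $\mu_q>0$ is attained by $i$ at $h'$. By Lemma 2, whatever $i$ does, at most
$$Z=T(\mu_{q+1}-\mu_q)+O(\varepsilon_q)$$
later movers pick days $\ge L$.

If $a_L(h')<b_L$, day $L$ gives $i$ a rank at most $b_L+Z$, and so a value at least $V_L-\kappa Z$.

Otherwise use the caps $b_k$. By Lemma 1(ii), $(b_L,V_L)$ is supported for $i$. Let $i$ pick the day $k$ of Lemma 1(i). Then $y_L^\sigma(h'k)\le Y_L+Z$. Applying (9) at levels $L-1,\dots,k+1$ gives $y^\sigma_{k+1}(h'k)\le Y_{k+1}+Z+O(\varepsilon_q)$. So $i$ gets value at least $V_L-\kappa Z-O(\varepsilon_q)$.

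The actual move of $i$ is $\varepsilon_q$-optimal, so in both cases $\mu_q\le\kappa T(\mu_{q+1}-\mu_q)+O(\varepsilon_q)$. Hence, for all $q$,
$$\mu_q\le\omega\mu_{q+1}+O(\varepsilon_q),\qquad \omega=\frac{\kappa T}{\kappa T+1}.$$
Since $\omega(1+\alpha)<1$, iterating gives $\mu_q=O(\varepsilon_q)$. ∎

We now show, by induction on $L$, that the completion $x$ produced by $\sigma$ itself is envy-free at every $L$. If $V_L<E_{b_L+1}$, then $V_L$ is attained by a regular mover $i$ at some $h'$ on the path. By Lemma 3, Lemma 2 applies to $i$ with $\eta=O(\varepsilon)$. So day $L$ would give $i$ a rank at most $a_L(h')+O(\varepsilon)\le b_L+O(\varepsilon)$. Its actual move is $\varepsilon$-optimal, so $V_L\ge E_{b_L+1}-O(\varepsilon)$.

In the same way, the completion that $\tilde\sigma$ produces from $\tilde h$ is envy-free at every level. Replacing its prefix $\tilde h$ by $h$ changes each count and each later agent's rank by at most one. The result is an envy-free completion of $h$, with $b_L=y_L^{\tilde\sigma}(\tilde h)+O(1)$.

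Apply (9) at $h$ for $L=T,\dots,1$, using $b_{L+1}+m_L(h)\le b_L$ and $y^\sigma_{T+1}(h)\le b_{T+1}+O(\varepsilon)$. We get $y_L^\sigma(h)\le y_L^{\tilde\sigma}(\tilde h)+O(\varepsilon)$. The reverse bound follows by symmetry. The coordinates $0$ and $T+1$ agree within $O(\varepsilon)$ because only irregular movers leave the season. ∎

### D. Nearly optimal histories

Write $z=y^*(\emptyset)$. For $\delta\ge1$, let $H_\delta$ be the set of histories in which every move is in season and $\delta$-optimal against $\sigma^*$.

**Lemma 4.** *Let $h\in H_\delta$. If $|h|<n$, then $\|y^*(hk)-z\|=O(\delta)$ for every day $k$. Also, each $m_k(h)$ is within $O(\delta)$ of the number of agents among the first $|h|$ on day $k$ in the schedule.*

*Proof.* Complete $h$ by $\sigma^*$ to $x\in H_\delta$, with prefixes $h_0,\dots,h_n$. We first show that, for $t\le t'$ and $1\le L\le T+1$,
$$y_L^*(h_{t'})\le y_L^*(h_t)+(T+1-L)(\delta+1).\tag{10}$$
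We use downward induction on $L$. For $L=T+1$ both sides vanish.

Let $L\le T$ and $t<t'$. If some mover picks $L$ when $\sigma^*$ is played from $h_{t'}$, then (7) and (8) give $y_L^*(h_{t'})\le z_L(h_t)+1\le y_L^*(h_t)+1$.

Otherwise let $p$ be the last agent in $(t,t']$ who picks $L$ in $x$, with $p=t$ if there is none. By the induction hypothesis,
$$y_L^*(h_{t'})=y^*_{L+1}(h_{t'})+m_L(h_p)\le y^*_{L+1}(h_p)+m_L(h_p)+(T-L)(\delta+1).$$
If $p=t$, then $y^*_{L+1}(h_p)+m_L(h_p)\le y^*_L(h_t)$. If $p>t$, this sum is the rank that $p$ obtains against $\sigma^*$. By (7) and $\delta$-optimality, it is at most $z_L(h_t)+1+\delta$. This proves (10).

By (10), each agent's rank in $x$ exceeds its rank against $\sigma^*$ by at most $O(\delta)$. So the profile that follows $x$ on its prefixes, and follows $\sigma^*$ elsewhere, is $O(\delta)$-rational from every history. Comparing it with $\sigma^*$ by Proposition 1 gives $y_L^*(h_t)=a_L(x)+O(\delta)$ for all $t$, including $t=0$. Thus $\|y^*(h_t)-z\|=O(\delta)$. Proposition 1 also gives $\|y^*(h_tk)-y^*(h_t)\|=O(1)$. The first statement follows.

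Consequently, the payoff of the mover $i$ at $h_t$ from a day $k$ in season, against $\sigma^*$, is
$$f_i(z_{k+1}+m_k(h_t)+1,\,k)+O(\delta).\tag{11}$$
The same holds along the schedule, which also lies in $H_\delta$.

Let $e_k$ be the count on day $k$ in $x$ minus that in the schedule, after the same number of moves. Suppose the next agent picks $k$ in $x$ and $l\ne k$ in the schedule. Adding its two optimality inequalities, and using (11) and (4), gives $e_k\le\kappa\max\{e_l,0\}+O(\delta)$. The step raises $e_k$ by one and lowers $e_l$ by one. So after the step,
$$e_k\le\kappa\max\{e_l,0\}+\delta'\tag{12}$$
for a fixed $\delta'=O(\delta)$.

We finish with a subset-sum argument of the kind used for carpool scheduling [11]. Put $g_{T+2}=0$ and $g_p=\kappa g_{p+1}+\delta'$. We claim that the sum of $e$ over any $p$ days of the season never exceeds $g_1+\dots+g_p$.

Consider the first step after which some set $J$ of $p$ days violates this. Then $k\in J$ and $l\notin J$. The sums over $J\setminus\{k\}$ and $J\cup\{l\}$ did not change in this step, so they obey their bounds. Hence $e_k>g_p$ and $e_l<g_{p+1}$, contradicting (12).

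So every $e_k$ is at most $g_1=O(\delta)$. The $e_k$ sum to zero, which gives the second statement. ∎

### E. Proof of Theorem 2

Put $N=\lceil\sqrt{r+1}\rceil$, $\nu=(\kappa+1)N$ and $\gamma=N/n$. By decreasing $\lambda_0$ we can make $\gamma$ smaller than any positive constant depending on $T$ and $\kappa$. In particular, we assume $(T+3)\nu<\kappa M$. Then $r/M\le r/N\le N\le M$.

Fix an SPE $\sigma$ of the FF game, and let
$$I(h)=\max_{k,l}\|y^\sigma(hk)-y^\sigma(hl)\|.$$
At a history $h$ with mover $i$, let $u$ be its equilibrium utility. Let $R(k)$ and $W(k)$ be its rank and flock size if it picks $k$. Put $G(k)=E_{R(k)}-\theta_ik^2$, so that $u=\max_k\,[G(k)-r/W(k)]$.

Suppose $I(h)\le M$, $1\le k\le T$ and $W(k)<M$. Then
$$R(k-1)\le y^\sigma_{k-1}(hk)+M\le y^\sigma_{k+1}(hk)+2M\le R(k)+2M.$$
So $G(k-1)\ge G(k)+\theta_1-2\kappa M\ge G(k)+2\kappa M$. Repeating this, from any day $k$ in season we reach a day $k'\in[0,k]$ such that
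$$\bigl[\,W(k')\ge M\ \text{ or }\ k'=0\,\bigr]\quad\text{and}\quad\bigl[\,k'=k\ \text{ or }\ G(k')\ge G(k)+2\kappa M\,\bigr].\tag{13}$$

Call $h$ *viable* if $m_0(h)+n-|h|\ge N$. Only the last $N-1$ agents can move at a history that is not viable.

**Lemma 5.** *At every history, $I(h)\le M$. At every viable history, $u\ge G(k)-(T+3)\nu$ for $k$ in season, and $u\ge G(k)+\kappa M$ for $k$ out of season. In particular, the move at a viable history is in season.*

*Proof.* Put $B=E_{z_0(h)}$. Let $K(h)$ be the largest $K\in[1,T]$ with
$$E_{a_K(h)+1}-\theta_iK^2\ge B-K\nu,$$
and let $K(h)=0$ if there is none. As a history grows, $a_K$, $\theta_i$ and $B$ do not decrease, so $K(h)$ does not increase.

We prove the lemma by backward induction, together with the following bound at viable histories:
$$u\ge B-(K(h)+1)\nu.\tag{14}$$
Together they imply that the move at a viable history lies in $[0,K(h)]$.

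By the induction hypothesis, $\sigma$ is $(T+3)\nu$-rational in $\Gamma(0)$ from every $hk$. Proposition 1 gives $I(h)=O(N)\le M$, so (13) is available.

Now let $h$ be viable. Whatever $i$ does, fewer than $N$ later movers pick days outside $[0,K(h)]$. Counting the agents who can rank behind $i$, and using (2) for $k>T$, we get
$$G(0)\le B+\kappa(N+W(0)),\qquad G(k)\le B+\kappa N-\theta_1\ \text{ for } k \text{ out of season}.\tag{15}$$

Suppose $K(h)=0$ and $i$ picks day $0$. The history stays viable, so the next mover also picks $0$, and so on. Thus $W(0)\ge N$ and $u\ge B-r/N$, which gives (14).

Suppose $K=K(h)\ge1$. Then $G(K)\ge B-K\nu-\kappa N$. Apply (13) to $K$. If $W(k')<M$, then $k'=0$, and (15) gives
$$B-T\nu-\kappa N+2\kappa M\le G(0)\le B+\kappa(N+M).$$
This contradicts $(T+3)\nu<\kappa M$. So $W(k')\ge M$ and $u\ge G(K)-N$, which gives (14).

The bound for days out of season follows from (14) and (15). For $k$ in season, take $k'$ from (13). If $W(k')\ge N$, then $u\ge G(k)-N$. Otherwise $k'=0$, and $G(k)\le B+2\kappa N\le u+(T+3)\nu$. ∎

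We now work in $\Gamma(s)$. Define
$$\varphi(h)=\rho+\gamma\|y^\sigma(h)-z\|,\qquad D(h)=\max_k\|y^\sigma(hk)-z\|.$$

**Lemma 6.** *There is a constant $C_1$ such that the following holds, with $\xi(h)=C_1(\rho+\gamma D(h))$. If $D(h)\le M$, or if the mover satisfies $i\le n-\xi(h)$, then its move is in season and $\xi(h)$-optimal against $\sigma$. If $D(h)\le M$, then also $|u-\max_{0\le k\le T}(G(k)-s_k)|\le\xi(h)$.*

*Proof.* If $D(h)>M$, then $\gamma D(h)\ge N/(8\kappa T^2)$. Since $s_k\le N$, Lemma 5 gives the claim for large $C_1$.

Let $D(h)\le M$. By (5), day $0$ ends with at least $3M-2M=M$ agents, whatever $i$ does. So $h$ is viable and $W(0)\ge M$. For $k$ in season we have $|W(k)-W_k(s)|\le2D(h)$, and therefore
$$\Bigl|\frac r{\max\{M,W(k)\}}-s_k\Bigr|\le\eta:=\rho+\frac{2rD(h)}{M^2}=O(\rho+\gamma D(h)).$$
The chosen day $k^\circ$ is in season by Lemma 5, so $G(k^\circ)-s_{k^\circ}\ge u-\eta$.

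For $k$ in season, the day $k'$ of (13) has $W(k')\ge M$. Hence
$$u\ge G(k')-s_{k'}-\eta\ge G(k)-s_k-\eta.$$
For $k$ out of season, Lemma 5 gives $u\ge G(k)-s_k$. These inequalities prove both claims. ∎

**Lemma 7.** *At every history, $\|y^\sigma(h)-y^*(h)\|=O(\rho+\gamma\|y^*(h)-z\|)$.*

*Proof.* We show by backward induction that $I(h)\le A\varphi(h)$, for a constant $A$ chosen below and $\gamma\le\alpha/A$.

Suppose this bound holds at all extensions of some history $h'$. After $h'$, following $\sigma$ leaves $\varphi$ unchanged, and any other move multiplies it by at most $1+A\gamma\le1+\alpha$. So at depth $q$ we have $\xi\le C_1(1+\alpha)^{q+1}\varphi(h')$. By Lemma 6,
$$\sigma\text{ is } 2C_1\varphi(h')\text{-rational from } h'.\tag{16}$$

Apply (16) to each $h'=hk$, where $\varphi(hk)\le\varphi(h)+\gamma I(h)$. Proposition 1 gives
$$I(h)\le C_2\bigl(\varphi(h)+\gamma I(h)\bigr),$$
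with $C_2$ independent of $A$. The choice $A=2C_2$ closes the induction.

Thus (16) holds at every history. Comparing $\sigma$ with $\sigma^*$ by Proposition 1 gives
$$\|y^\sigma(h)-y^*(h)\|=O\bigl(\rho+\gamma\|y^*(h)-z\|+\gamma\|y^\sigma(h)-y^*(h)\|\bigr).$$
For small $\gamma$, the last term is absorbed into the left side. ∎

Let $\delta\ge\rho$, and let $h\in H_\delta$ with $|h|<n$. Lemmas 4 and 7 give $\|y^\sigma(hk)-y^*(hk)\|=O(\rho+\gamma\delta)$ for every $k$, and $D(h)=O(\delta)$. If $D(h)\le M$, Lemma 6 then shows that the move of $\sigma$ is in season and $C_3(\rho+\gamma\delta)$-optimal against $\sigma^*$. Here $C_3\ge1$ does not depend on $\delta$.

Choose $\delta=2C_3\rho$. Since $\rho\le N+1$, a small $\gamma$ ensures both $D(h)\le M$ and $C_3(\rho+\gamma\delta)\le\delta$. Therefore
$$\text{from any history in } H_\delta,\text{ every SPE of the FF game stays in } H_\delta.\tag{17}$$

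Statements (1) and (2) of the theorem follow from (17) and Lemma 4. For (3), Lemma 6 and the estimates above put $u$ within $O(\delta)$ of the mover's best payoff against $\sigma^*$. By (11) and statement (2), this is within $O(\delta)$ of its payoff in the schedule.

It remains to analyze the iteration. For $s,s'\in S$, the SPE of $\Gamma(s')$ from Theorem 1 is $(1+2\|s-s'\|)$-rational in $\Gamma(s)$. By Proposition 1, and since $r/M^2=O(\gamma^2)$,
$$\|\Psi(s)-\Psi(s')\|\le\frac{r}{M^2}\,O(1+\|s-s'\|)\le\frac{1+\|s-s'\|}{4}.$$
After $t$ iterations from zero, $\|\Psi(s)-s\|\le\frac13+4^{-t}n$. This is at most $1$ for $t=\lceil\log_2n\rceil$. ∎

### F. Proof of Theorem 3

Let $\sigma$ be the SPE of the FF game that breaks ties toward the smallest day. By backward induction, its moves depend on a history only through the count vector $(m_k)$. The same is true of $y^*$, and hence of the set of days that are $\delta$-optimal against $\sigma^*$. By Appendix B, one evaluation of $y^*$ takes $O(n\log^2n)$ operations.

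First iterate $\Psi$ to obtain $s$ with $\rho\le2$, so that $\delta=2C_3\rho=O(1)$. This takes $O(\log n)$ evaluations.

Next, starting from the zero vector, list all count vectors reachable by moves that are in season and $\delta$-optimal against $\sigma^*$. By Lemma 4 there are $O(1)$ of them for each length, and so $O(n)$ in total. Each needs $T+1$ evaluations of $y^*$.

Finally, run backward induction on the listed vectors with the true utilities (1). Allow only the listed moves, and break ties toward the smallest day. By (17), the move of $\sigma$ at each listed vector is among the listed moves. By induction from the last agent, the computation therefore returns exactly the move and the final counts of $\sigma$ at every listed vector. Following these moves from the zero vector gives the equilibrium arrival times, in $O(n^2\log^2n)$ operations overall. ∎
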